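# The Price of Non-linearity in Multinomial Logistic Bandits: From $\kappa$ to Cyclic Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multinomial logistic bandits, where an action in $\mathbb R^d$ triggers one of $K$ outcomes through an unknown softmax model. Boudart, Gaillard and Rudi (2025) use the non-linearity to reduce the leading term of the regret. Like earlier guarantees, theirs also pays a constant $\kappa$ that is exponential in the parameter norm $S$. We determine when such a payment is necessary.

For every action set, we replace $\kappa$ by the number of observations needed to check a given parameter, and we prove a converse. We then evaluate this number. On the unit ball, and on the unit sphere when $K\le d$, the regret is $\widetilde O(d\sqrt{KT}+\mathrm{poly}(K,d))$, with $S$ appearing only in logarithms. On the sphere with $K>d$, we find the exponent of the minimax burn-in time, up to universal constants, for all $K$, $d$ and $S$. For large $S$ this time equals, up to factors polynomial in $K$, $d$ and $\log S$, the number of facets of the $d$-dimensional cyclic polytope with $K$ vertices.

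## 1 Introduction

We study the multinomial logistic (MNL) bandit problem. In round $t$, a learner picks $x_t\in\mathcal X\subset\mathbb R^d$, sees an outcome $y_t\in[K]$ drawn from $\mu(\theta_*x_t)$, and earns $\rho_{y_t}$. Here $\mu$ is the softmax, $\rho\in[0,1]^K$ is known, and $\theta_*\in\mathbb R^{K\times d}$ is unknown, with rows of norm at most $S$. Performance is measured by

$$\mathrm{Reg}_T:=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}f(x)-f(x_t)\Big),\qquad f(x):=\rho^\top\mu(\theta_*x).$$

An outcome can have probability as small as $e^{-2S}$, and its parameters are then hard to learn. Analyses account for this through a constant $\kappa$, the inverse of the smallest curvature of the softmax. On the unit ball or sphere, $\kappa\ge e^{2S}/2$. The resulting guarantees are trivial until $T$ is exponential in $S$.

**Related work.** For $K=2$, Faury et al. (2020) moved $\kappa$ to a second-order term. Abeille et al. (2021) obtained the leading term $d\sqrt{T/\kappa_*}$, where $1/\kappa_*$ is the reward variance at the optimum. They also removed $\kappa$ on the unit ball. Dong et al. (2019) showed that some binary action sets force a long burn-in, and Rajaraman et al. (2024) studied burn-in times for single-index rewards.

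Amani and Thrampoulidis (2021) introduced the MNL problem. Zhang and Sugiyama (2023) and Lee et al. (2024) improved the regret, while Midigeshi et al. (2025) and He et al. (2026) reduced the adaptivity and the computation required. Boudart et al. (2025) extended $\kappa_*$ to this setting, with an upper bound for finite action sets and a lower bound on the unit sphere. Their main algorithm begins with more than $\kappa$ rounds of exploration, a cost they single out as a concern.

All the $\sqrt T$ guarantees for MNL bandits that we know of contain $\kappa$. This leaves a basic question: *on a given action set, how long does the non-linearity really prevent learning?*

**Main contributions.** We introduce the *certificate complexity* $\chi$, the number of observations needed to check a parameter that has already been guessed. It is at most $O(d^3\kappa)$ and can be exponentially smaller. Theorem 1 replaces $\kappa$ by $\chi$ on every action set. Theorem 2 shows that learning in polynomially many rounds requires polynomial $\chi$.

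Our sharpest results concern the unit sphere (Theorem 4). Let $\tau$ be the first horizon at which the minimax regret is at most $T/8$. If $K\le d$, then $\tau$ is polynomial in $d$ and $\log S$. If $K>d$, set

$$r:=S\min\Big\{1,\sqrt{\tfrac{\log(K/d)}{d}}\Big\},\qquad \Lambda:=\min\Big\{\log\binom Kd,\ d\log\Big(1+\frac rd\Big)\Big\}.\tag{1}$$

For universal constants $\mathfrak c,\mathfrak C>0$, we prove

$$\frac{e^{\mathfrak c\Lambda}}{4K}\ \le\ \tau\ \le\ (Kd\log 2S)^{\mathfrak C}\,e^{\mathfrak C\Lambda}.\tag{2}$$

For $S\ge K^{2d+4}$, we prove the sharper bounds

$$\frac{\Phi(K,d)}{8K}\ \le\ \tau\ \le\ (Kd\log 2S)^{\mathfrak C}\,\Phi(K,d),\tag{3}$$

where

$$\Phi(n,d):=\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{n-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}$$

is the number of facets of the cyclic polytope with $n>d$ vertices. We set $\Phi(n,d)=0$ for $n\le d$.

The difficulty therefore changes at $K=d$. For $K=d+j$ with $j$ fixed, $\Phi(K,d)$ is of order $d^j$. For $K=2d$, the exponent $\Lambda$ is of order $\min\{d,S/\sqrt d\}$, whereas $\log\kappa\ge 2S-1$. On the unit ball, the burn-in is polynomial for every $K$. Table 1 compares the upper bounds.

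| Action set | Reference | Leading term | Price of non-linearity |
|---|---|---|---|
| Any | Zhang and Sugiyama (2023) | $dK\sqrt T$ | $\kappa$ |
| Finite | Boudart et al. (2025) | $\sigma d\sqrt{KT}$ | $\kappa$ |
| Any | Theorem 1 | $\sigma d\sqrt{KT}$ | $\min_\delta(\chi(\delta)+\delta T)$ |
| Ball, or sphere with $K\le d$ | Theorems 1 and 3 | $\sigma d\sqrt{KT}$ | $1$ |
| Sphere with $K>d$ | Theorem 4 | $d\sqrt{KT}$ | $\min\{e^{\mathfrak Cr},\sqrt{e^{\mathfrak C\Lambda}T},\sqrt{\Phi(K,d)T}\}$ |

*Table 1: Regret bounds, without logarithms or the reward scale. The last column also omits factors polynomial in $K$, $d$ and $\nu$. The constants $\sigma$ and $\nu$ are those of (4). Earlier bounds are quoted as stated, and our proofs use none of them.*

**Learning with queries.** Certificates come from exact learning, where they characterise query complexity (Hegedüs, 1995; Hellerstein et al., 1996). Testing the centre of a convex version space is also classical (Maass and Turán, 1994). Checking a hypothesis at the vertices or facets of a polyhedron appears in geometric probing (Dobkin et al., 1986) and in learning Stackelberg games (Letchford et al., 2009; Peng et al., 2019). Those works receive noiseless answers, whereas we must control probabilities at all scales.

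Foster et al. (2021) give an abstract complexity measure for general bandit models, which does not by itself yield (2) or (3). Demeter et al. (2020) observed that a softmax class whose row lies inside the convex hull of the others has limited probability.

## 2 Problem Formulation

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the unit ball and $\mathbb S$ for the unit sphere. The rows of $\theta$ are $\theta_1,\dots,\theta_K$. For probability vectors, $H^2(p,q):=\sum_k(\sqrt{p_k}-\sqrt{q_k})^2$. We abbreviate $H_x(\theta,\theta'):=H(\mu(\theta x),\mu(\theta'x))$.

**Framework.** The parameter lies in $\Theta:=\{\theta:\max_k|\theta_k|\le S\}$. The minimax regret and the burn-in time are

$$\mathcal R_T:=\sup_{\rho\in[0,1]^K}\ \inf_{\text{algorithms}}\ \sup_{\theta_*\in\Theta}\mathbb E\,\mathrm{Reg}_T,\qquad \tau_\varepsilon(K,S):=\min\{T\ge1:\mathcal R_T\le\varepsilon T\}.$$

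Thus $\tau=\tau_{1/8}(K,S)$.

**Problem-dependent constants $\kappa$ and $\chi$.** Following Boudart et al. (2025), $1/\kappa$ is the minimum over $\Theta\times\mathcal X$ of the second smallest eigenvalue of $\nabla\mu(\theta x)$.

Let $0<\delta\le 1/(4K)$. We write $\theta\approx_\delta\bar\theta$ if, for every $x\in\mathcal X$ and $k\in[K]$, the probabilities $\mu(\theta x)_k$ and $\mu(\bar\theta x)_k$ are either both at most $\delta$ or within a factor $2$ of each other.

A *$\delta$-certificate* of $\bar\theta$ is a non-empty list of actions $z_1,\dots,z_n$, with repetitions allowed, such that for all $\theta\in\Theta$,

$$\sum_{i=1}^nH^2_{z_i}(\theta,\bar\theta)\le1\quad\Longrightarrow\quad\theta\approx_\delta\bar\theta .$$

We define $\chi(\delta)$ as the least $n$ such that every $\bar\theta\in\Theta$ has a $\delta$-certificate of length at most $n$.

**Assumptions.**

- The action set is fixed, compact and contained in $\mathbb B$.
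- We have $K,d\ge2$ and $S\ge1$. The learner knows $\mathcal X,\rho,S$ and $T$.

A bound on each row is weaker than a bound on the Frobenius or spectral norm. Our upper bounds hold under either of these, and our hard instances have Frobenius norm at most $S\sqrt K$.

**Additional Notations.** The symbols $\mathfrak c,\mathfrak C$ denote positive universal constants whose values may change, and $\lesssim$ hides such a constant. We set $\mathrm{gap}(x):=\max_{\mathcal X}f-f(x)$ and

$$D:=Kd,\qquad\iota:=\log(KdST),\qquad\beta:=\lceil2D\log(3ST)+4\log T+6\rceil .$$

The loss of a batch of observations is $\mathcal L(\theta):=-\sum_i\log\mu(\theta x_i)_{y_i}$.

## 3 Algorithm and Regret Analysis

We keep the two-stage structure of Boudart et al. (2025). Their first stage locates every logit to constant accuracy. Ours only finds some $\bar\theta\approx_\delta\theta_*$, so it may leave unresolved the outcomes that almost never occur. Both routines stop when the horizon is reached.

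### 3.1 Exploration Routine

The routine repeatedly tests the centroid of the set of plausible parameters. The loss is convex, so a failed test removes a constant fraction of the volume.

> **Algorithm 1: Exploration Routine**
>
> **Input:** resolution $\delta$. **Init:** $\mathcal W\leftarrow\Theta$.
>
> Repeat:
> 1. Let $\bar\theta$ be the centroid of $\mathcal W$. If $\mathcal W$ has zero volume, return any parameter.
> 2. Play $3\beta$ copies of a shortest $\delta$-certificate of $\bar\theta$. Let $\mathcal L$ be the loss of this batch.
> 3. Set $\mathcal W'=\{\theta\in\Theta:\mathcal L(\theta)\le\min_\Theta\mathcal L+\beta+1\}$.
> 4. If $\bar\theta\in\mathcal W'$, return $\bar\theta$. Otherwise set $\mathcal W\leftarrow\mathcal W\cap\mathcal W'$.

**Lemma 1.** *With probability at least $1-1/T$, Algorithm 1 uses at most $\mathfrak CD^2\iota^2\chi(\delta)$ rounds, and any parameter it returns satisfies $\bar\theta\approx_\delta\theta_*$.*

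The proof is in Appendix C.1.

### 3.2 Learning Routine

The second stage eliminates actions in phases. Each phase first linearises the reward, ignoring unlikely outcomes. It then treats the problem as a misspecified linear bandit, as in Lattimore et al. (2020).

Write $\bar\mu(x):=\mu(\bar\theta x)$, and let $a(x)$ be a most likely outcome under $\bar\mu(x)$. Barycentric spanners and G-optimal designs are recalled in Appendix F.

> **Algorithm 2: Certify and Eliminate**
>
> **Init:** obtain $\bar\theta$ from Algorithm 1. Let $\mathcal A\subset\mathcal X$ be a $1/(ST)$-net with at most $(3ST)^d$ points.
>
> For $\varepsilon=1,\frac12,\frac14,\dots$, while $\varepsilon\ge1/T$ and $\omega:=\varepsilon/(70K\sqrt D)\ge\delta$:
>
> 1. Let $V(x)=\{k:\bar\mu_k(x)>\omega\}$. For $a,k\in[K]$ and integers $s\ge1$, form the groups
> $$\mathcal A_{a,k,s}=\{x\in\mathcal A:\ a(x)=a,\ k\in V(x),\ 2^{-s}<\bar\mu_k(x)\le2^{1-s}\}.$$
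> Play each point of a barycentric spanner of each group $\lceil256d^2\beta/\omega\rceil$ times. Let $\hat\theta$ minimise the loss of this batch over $\Theta$.
> 2. Let $q(x)$ be $\mu(\hat\theta x)$ conditioned on $V(x)$. Set $\phi(x)=(\operatorname{diag}q(x)-q(x)q(x)^\top)\rho\,x^\top$, viewed as a vector in $\mathbb R^D$.
> 3. Let $\pi$ be a G-optimal design for $\phi$ on $\mathcal A$. Set
> $$\bar v=\max_{x\in\mathcal A}\rho^\top\nabla\mu(\bar\theta x)\rho,\qquad n=D^2+\lceil\mathfrak CDd\iota(\bar v+\varepsilon)/\varepsilon^2\rceil .$$
> Play each $x$ exactly $\lceil n\pi(x)\rceil$ times.
> 4. With sums over the rounds of step 3 and $M=\sum_t\phi(x_t)\phi(x_t)^\top$, set
> $$\hat f(x)=\rho^\top q(x)+\phi(x)^\top M^\dagger\sum_t\phi(x_t)\big(\rho_{y_t}-\rho^\top q(x_t)\big).$$
> Keep the actions with $\hat f(x)\ge\max_{\mathcal A}\hat f-2\varepsilon$.
>
> Then play any action of $\mathcal A$ until the end.

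**Lemma 2.** *Suppose $\bar\theta\approx_\delta\theta_*$. In each phase, with conditional probability at least $1-T^{-2}$, all $x\in\mathcal A$ satisfy*

$$\big|f(x)-\rho^\top q(x)-\langle\phi(x),\theta_*-\hat\theta\rangle\big|\le17K\omega .$$

The proof is in Appendix C.2.

### 3.3 Regret analysis

Let $\sigma,\nu\ge0$ be any constants for which the reward variance satisfies

$$\rho^\top\nabla\mu(\theta_*x)\rho\le\sigma^2+\nu\,\mathrm{gap}(x)\qquad\text{for all }x\in\mathcal X.\tag{4}$$

The algorithm does not need to know them, and $(\sigma,\nu)=(1/2,0)$ is always allowed. For finite $\mathcal X$, one can take $\sigma^2$ to be the largest variance of an optimal action, with a finite $\nu$. This variance is $|\rho|^2/\kappa_*$ in the notation of Boudart et al. (2025).

**Theorem 1.** *For every action set and every $\delta\in(0,1/(4K)]$, Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{Reg}_T\lesssim\sigma d\sqrt{KT\iota}+K^2d^2\iota^2\big(\chi(\delta)+\nu\big)+K^{3/2}d^{1/2}\delta T+K^5d^5\iota^3 .$$

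Conversely, a learner with low regret can be used to build certificates.

**Theorem 2.** *For every action set and every $\delta\in(0,1/(4K)]$, with $\tau':=\tau_{\delta/64}(K^2,2S)$,*

$$\chi(\delta)\lesssim K^2d\,\delta^{-2}\,\tau'\log(S\tau'/\delta).$$

The proofs are in Appendices C.3 and D. Together they give a characterisation. For any family of action sets, $\tau_\varepsilon$ is bounded by a polynomial in $(K,d,\log 2S,1/\varepsilon)$ if and only if $\chi(\delta)$ is bounded by a polynomial in $(K,d,\log 2S,1/\delta)$.

#### 3.3.1 Size of the Certificates

**Theorem 3.** *Let $\delta\in(0,1/(4K)]$ and $L:=\log(1/\delta)$.*

*(a) For every action set, $\chi(\delta)\lesssim d^3\kappa$.*

*(b) If $\mathcal X$ is star-shaped about the origin, or if $\mathcal X=\mathbb S$ and $K\le d$, then $\chi(\delta)\lesssim K^3d^3L^2$.*

*(c) Let $\mathcal X=\{x\in\mathcal C:\|x\|=1\}$, where $\|\cdot\|$ is any norm and $\mathcal C$ is a full-dimensional cone defined by $m\ge0$ linear inequalities. Then*

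$$\chi(\delta)\lesssim\big(K\,\Phi(K+m,d)+K^3d^3L^2\big)/\delta .$$

*(d) If $\mathcal X=\mathbb S$ and $K>d$, then $\chi(\delta)\lesssim K^4d^2S^2e^{\mathfrak Cr}$. If $K\ge2d$, we also have $\chi(\delta)\le K^4S^2(\mathfrak C+\mathfrak Cr/d)^d/\delta$.*

Part (c) covers the sphere, the probability simplex, and polytopes with an intercept coordinate.

#### 3.3.2 Proof Sketch of Theorem 3

Split $\mathcal X$ into cells according to the most likely outcome under $\bar\theta$, and consider an outcome $k$ in one cell.

If $k$ has non-negligible probability somewhere in the cell, we sample around the place where it is most likely. The error in its log-odds then grows only in proportion to the log-odds themselves. Large errors occur only where the outcome is negligible, so $S$ does not enter.

Otherwise we must confirm that $k$ is negligible throughout the cell. Log-odds are linear, so it suffices to check the extreme rays of the cell. On the sphere, these are the facet normals of the convex hull of the rows. The full proof is in Appendix B.

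### 3.4 The burn-in on the unit sphere

**Theorem 4.** *Let $\mathcal X=\mathbb S$.*

*(a) If $K\le d$, then $\mathcal R_T\lesssim d\sqrt{KT\iota}+K^5d^5\iota^4$.*

*(b) If $K>d$, then with $r,\Lambda$ as in (1) and $B:=\min\{\Phi(K,d),e^{\mathfrak C\Lambda}\}$,*

$$\mathcal R_T\lesssim d\sqrt{KT\iota}+(Kd\iota)^{\mathfrak C}\min\big\{e^{\mathfrak Cr},\sqrt{BT}\big\}.$$

*(c) If $K>d$, then $\mathcal R_T\ge T/4$ for all $T\le e^{\mathfrak c\Lambda}/(4K)$. If also $S\ge K^{2d+4}$, the same holds for all $T\le\Phi(K,d)/(8K)$.*

*In particular, (2) and (3) hold.*

The lower bounds use a single rewarding outcome, whose row lies just outside the convex hull of the other rows. That outcome has probability at least $1/2$ under the optimal action, but the learner must find where on the boundary its row lies. The proof is in Appendix E.

## 4 Conclusion

The cost of non-linearity in MNL bandits is governed by the cost of checking a parameter. On the ball, and on the sphere with at most $d$ outcomes, the norm of the parameter enters only through logarithms. With more outcomes, the sphere has a burn-in whose exponent we determine in every regime, and which is given by the Upper Bound Theorem for large norms.

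Our results are statistical. The algorithm is not computationally efficient, and we have not optimised the polynomial factors. We do not know whether the term $\sqrt{BT}$ can be made additive, or whether Theorem 2 holds without squaring $K$.

# APPENDIX

- Appendix A: Notations
- Appendix B: Bounds on the Constant $\chi$
- Appendix C: Analysis of Algorithm 2
- Appendix D: Proof of Theorem 2
- Appendix E: Proof of Theorem 4
- Appendix F: Auxiliary Results

## A Notations

Given $\bar\theta,\theta\in\Theta$, we use the following objects.

- $P$ is the convex hull of the rows of $\bar\theta$, with support function $h(x):=\max_k\langle\bar\theta_k,x\rangle$.
- The cell of outcome $a$ is $\mathcal X_a:=\{x\in\mathcal X:\langle\bar\theta_a,x\rangle=h(x)\}$. On it, $\bar\mu_a\ge1/K$.
- For a pair $(a,k)$, the log-odds under the two parameters are $g(x):=\langle\bar\theta_a-\bar\theta_k,x\rangle$ and $g'(x):=\langle\theta_a-\theta_k,x\rangle$. Note that $g\ge0$ on $\mathcal X_a$.
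- The depth of $w\in\mathbb R^d$ is $\mathrm{depth}(w):=\min_{x\in\mathbb S}(h(x)-\langle w,x\rangle)$. For $w\in P$, it is the radius of the largest ball centred at $w$ and contained in $P$.

## B Bounds on the Constant $\chi$

We prove Theorem 3. Fix $\bar\theta$. In each case we build a list of actions and consider a parameter $\theta$ with $\sum_iH^2_{z_i}(\theta,\bar\theta)\le1$. An action $x$ listed $n$ times then has $H_x^2(\theta,\bar\theta)\le1/n$.

It suffices to show that, for every pair $(a,k)$ and every $x\in\mathcal X_a$,

$$|g'(x)-g(x)|\le\tfrac14\qquad\text{or}\qquad\min\{g(x),g'(x)\}\ge L.\tag{5}$$

Indeed, the two probabilities of outcome $k$ are $e^{-g}/Z$ and $e^{-g'}/Z'$, with normalising constants $Z,Z'\ge1$. In the second case of (5), both are at most $\delta$. Summing over $k$ gives $Z'\le e^{1/4}Z+K\delta\le(e^{1/4}+\frac14)Z$, and symmetrically. In the first case, the probabilities are thus within a factor $e^{1/4}(e^{1/4}+\frac14)<2$.

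### B.1 Proof of part (a)

The vector $e_k-\mathbf 1/K$ is orthogonal to $\mathbf 1$ and has squared norm at least $1/2$. The quadratic form $\nabla\mu$ takes the value $\mu_k(1-\mu_k)$ on it. Hence every outcome probability is at least $1/(2\kappa)$.

Let $\gamma=1/(32d)$, and list each point of a barycentric spanner of $\mathcal X$ exactly $\lceil2\kappa/\gamma^2\rceil$ times. Lemma 7(i) gives $|g'-g|\le8\gamma$ on the spanner, so $|g'-g|\le1/4$ on $\mathcal X$. ∎

### B.2 Proof of parts (b) and (c)

For each pair $(a,k)$ with $\mathcal X_a\ne\emptyset$, let $g_*:=\min_{\mathcal X_a}g$, attained at $u$. Call the pair *visible* if $g_*\le L+1$.

**Step 1: Sampling a visible pair.** Let $Y:=\{x\in\mathcal X_a:g(x)\le g_*+1\}$ and $\gamma:=1/(32d(4L+5))$. On $Y$ we have $\bar\mu_a\ge\bar\mu_k\ge e^{-g_*-1}/K$. List each point of a barycentric spanner of $Y$ exactly $\lceil Ke^{g_*+1}/\gamma^2\rceil$ times. By Lemma 7(i),

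$$|g'-g|\le8d\gamma\quad\text{on }Y.$$

This uses $\lesssim Kd^3L^2e^{g_*}$ actions for the pair.

**Step 2: Extrapolating to the cell.** We claim that

$$|g'(x)-g(x)|\le8d\gamma\,(4g(x)+1)=\frac{4g(x)+1}{4(4L+5)}\qquad\text{for all }x\in\mathcal X_a.\tag{6}$$

Only the case $x\notin Y$ needs proof. If $\mathcal X$ is star-shaped, then $g_*=0$ and $x/g(x)\in Y$, so (6) follows by linearity.

In the setting of (c), we have $x\ne-u$, because $g(-u)\le0$. The path $s\mapsto(u+sx)/\|u+sx\|$, for $s\ge0$, stays in $\mathcal X_a$ and runs from $u$ towards $x$. For some $s>0$ it reaches a point $y$ with $g(y)=g_*+1$.

Hence $x=\alpha y-\alpha'u$ with $\alpha,\alpha'>0$, and the triangle inequality gives $|\alpha-\alpha'|\le1$. Therefore

$$g(x)=\alpha+(\alpha-\alpha')g_*\ge\alpha-g(x).$$

It follows that $\alpha+\alpha'\le4g(x)+1$. Since $y,u\in Y$, this proves (6).

If $g(x)\le L+1$, then (6) gives $|g'(x)-g(x)|\le1/4$. If $g(x)>L+1$, it gives $g'(x)\ge L+3/4$. So (5) holds for visible pairs.

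**Step 3: When every pair is visible.** Suppose some action gives all outcomes the same logit under $\bar\theta$. It belongs to every cell, so $g_*=0$ for all pairs, and the list has length $\lesssim K^3d^3L^2$.

In a star-shaped set, the origin is such an action. On the sphere with $K\le d$, take a unit solution of the $K-1$ equations $\langle\bar\theta_k-\bar\theta_1,x\rangle=0$. This proves (b).

**Step 4: The remaining pairs.** For (c), consider the full-dimensional cone

$$\mathcal E:=\{(x,s)\in\mathcal C\times\mathbb R:\ s\ge\langle\bar\theta_k,x\rangle\text{ for all }k\}.$$

If $\mathcal E$ contains a line, its direction gives an action with equal logits, and Step 3 applies. Otherwise $\mathcal E$ is a cone over a $d$-polytope with at most $K+m$ facets. By the Upper Bound Theorem, it has at most $\Phi(K+m,d)$ extreme rays.

For each extreme ray $\mathbb R_+(z,s)$ with $z\ne0$, list $z/\|z\|$ exactly $\lceil36K/\delta\rceil$ times.

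Let $(a,k)$ have $g_*>L+1$, and let $x\in\mathcal X_a$. The point $(x,h(x))$ lies in the face of $\mathcal E$ where constraint $a$ is tight. So $x=\sum_ic_iz_i$, where $c_i\ge0$ and the $z_i\in\mathcal X_a$ are listed actions. Moreover $\sum_ic_i\ge\|x\|=1$.

Lemma 7(ii) gives $g'(z_i)\ge L$ for each $i$. Thus $g'(x)\ge L$, and (5) holds. Visible pairs have $e^{g_*}\le e/\delta$, so the total length is as stated in (c). ∎

### B.3 Proof of part (d)

**Step 1: Checking the rows of small depth.** Let $R\ge0$. We build a list of length $\lesssim K^4d^2S^2e^R$ which ensures that, for some $v\in\mathbb R^d$,

$$|\theta_k-v-\bar\theta_k|\le\tfrac18\qquad\text{whenever }\mathrm{depth}(\bar\theta_k)\le R.\tag{7}$$

Form a graph on these outcomes. Join $k$ and $l$ if some $u\in\mathbb S$ has $\bar\mu_k(u),\bar\mu_l(u)\ge e^{-R}/K$.

The non-empty cells are closed and cover the connected set $\mathbb S$. Their outcomes, which have depth $0$, therefore lie in one component. Every other vertex is joined to one of them, at the action attaining its depth. So the graph has a spanning tree.

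Let $\gamma=1/(576KS\sqrt d)$. For each tree edge $\{k,l\}$ with witness $u$, list $u$ and the points

$$u_i:=\frac{u+e_i/(4S)}{|u+e_i/(4S)|},\qquad i\in[d],$$

each $\lceil Ke^{R+1}/\gamma^2\rceil$ times. Since $|u_i-u|\le1/(2S)$, both outcomes have $\bar\mu$-probability at least $e^{-R-1}/K$ at all these points.

By Lemma 7(i), the vector $\xi:=(\theta_k-\bar\theta_k)-(\theta_l-\bar\theta_l)$ satisfies $|\langle\xi,u\rangle|\le8\gamma$ and $|\langle\xi,u_i\rangle|\le8\gamma$. Each coordinate of $\xi$ is then at most $72S\gamma$ in absolute value, so $|\xi|\le1/(8K)$. Summing along the tree gives (7).

**Step 2: The first bound.** Apply Lemma 8 to the points $(\bar\theta_l-\bar\theta_k)/(2S)$, $l\in[K]$. It shows that $\mathrm{depth}(\bar\theta_k)\le\mathfrak Cr$ for every $k$. With $R=\mathfrak Cr$, statement (7) covers all rows and implies (5).

**Step 3: The second bound.** Let $K\ge2d$, and use Step 1 with $R=L+2d+2$. Then (5) holds for all outcomes of depth at most $R$. Take the set $U$ of Lemma 9, and also list each of its points $\lceil36Ke^{R-1}\rceil$ times.

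Let $k$ have depth larger than $R$. Lemma 7(ii) gives $g'(u)\ge R-1$ for $u\in U\cap\mathcal X_a$. Applying (7) to $a$, we find that $\theta_k-v$ belongs to the convex set

$$Q:=\{w:\ h(u)-\langle w,u\rangle\ge R-\tfrac98\text{ for all }u\in U\}.$$

This set also contains $\bar\theta_k\in P$.

If $w\in P$, then $h(x)-\langle w,x\rangle$ changes by at most $2d$ when $x$ is replaced by its representative in $U$. Every point of $Q\cap P$ therefore has depth at least $L+7/8$. In particular $Q$ misses the boundary of $P$, and convexity gives $Q\subset P$.

So $\mathrm{depth}(\theta_k-v)\ge L+7/8$. Using (7) once more, $g'\ge L$ on every cell. Since also $g>R$, statement (5) holds. The list has length $\lesssim(K^4d^2S^2+K|U|)e^{2d}/\delta$, which gives the claim. ∎

## C Analysis of Algorithm 2

### C.1 Proof of Lemma 1

At most $T$ batches are completed, and each is chosen before its outcomes are drawn. With probability at least $1-1/T$, all of them satisfy Lemma 6. We work on this event.

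Suppose $\bar\theta$ is returned in step 4. Then $\mathcal L(\bar\theta)-\mathcal L(\theta_*)\le\beta+1$, so the sum of $H^2(\bar\theta,\theta_*)$ over the batch is at most $2\beta+1\le3\beta$. The batch consists of $3\beta$ copies of a certificate. Hence $\theta_*\approx_\delta\bar\theta$.

Lemma 6 also gives $\mathcal L(\theta_*)\le\min_\Theta\mathcal L+\beta$. By Lemma 5, every $\mathcal W'$ therefore contains $\theta_*+(\Theta-\theta_*)/(4ST)$, whose volume is $(4ST)^{-D}\mathrm{vol}(\Theta)$.

At a rejection, the convex set $\mathcal W'$ misses the centroid of $\mathcal W$. By Grünbaum's inequality, the volume of $\mathcal W$ is multiplied by at most $1-1/e$. There are thus at most $3D\log(4ST)$ rejections. Each batch has length at most $3\beta\chi(\delta)$. ∎

### C.2 Proof of Lemma 2

Write $\mu^*(x):=\mu(\theta_*x)$. Since $\omega\ge\delta$, we have $\mu^*_k/\bar\mu_k\in[\frac12,2]$ for $k\in V(x)$, and $\mu_k^*\le2\omega$ for $k\notin V(x)$. Also $a(x)\in V(x)$, because $\omega<1/K$.

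**Step 1: Errors in the log-odds.** Let $E:=\theta_*-\hat\theta$ and $\xi_k(x):=\langle E_k-E_{a(x)},x\rangle$. On the event of Lemma 6, every spanner point $z$ satisfies $H_z^2(\hat\theta,\theta_*)\le\omega/(256d^2)$.

On a non-empty group $\mathcal A_{a,k,s}$ we have $\mu_a^*,\mu_k^*\ge2^{-s-1}$ and $2^{1-s}>\omega$. Lemma 7(i) applies with $\gamma^2=2^{s+1}\omega/(256d^2)\le1/4$. By linearity, $|\xi_k|\le8d\gamma$ on the whole group. Hence

$$\bar\mu_k(x)\,\xi_k(x)^2\le\omega\quad\text{and}\quad|\xi_k(x)|\le1\qquad(x\in\mathcal A,\ k\in V(x)).$$

**Step 2: Taylor expansion.** Fix $x$. For $t\in[0,1]$, let $q^t$ be the law on $V(x)$ proportional to $q_k(x)e^{t\xi_k}$, and set $F(t):=\rho^\top q^t$.

The law $q^1$ is $\mu^*(x)$ conditioned on $V(x)$. Thus $|f(x)-F(1)|\le2K\omega$ and $q_k^t\le e^2q_k^1\le4e^2\bar\mu_k$. Differentiating gives

$$F'(0)=\mathrm{Cov}_{q^0}(\rho,\xi)=\langle\phi(x),E\rangle,$$

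$$|F''(t)|=\big|\mathbb E_{q^t}[(\rho-\mathbb E_{q^t}\rho)(\xi-\mathbb E_{q^t}\xi)^2]\big|\le\sum_kq^t_k\xi_k^2\le4e^2K\omega .$$

The total error is at most $(2+2e^2)K\omega\le17K\omega$. ∎

### C.3 Proof of Theorem 1

We work on the events of Lemmas 1 and 2 and on the Bernstein events below. Their total failure probability is $O(1/T)$, which costs $O(1)$ in expectation.

**Step 1: Accuracy of a phase.** Let $w_t:=\phi(x)^\top M^\dagger\phi(x_t)$, so that $\sum_tw_t\phi(x_t)=\phi(x)$. Step 3 of the algorithm lasts at most $2n$ rounds. The design guarantees

$$\sum_tw_t^2\le D/n,\qquad|w_t|\le D/n,\qquad\sum_t|w_t|\le\sqrt{2D}.$$

By Lemma 2, the bias of $\hat f(x)$ is at most $17K\omega(1+\sqrt{2D})\le\varepsilon/2$.

We have $\mu_k^*\le2\bar\mu_k+\delta$, and the same with the roles exchanged. Each of the two reward variances is therefore at most twice the other plus $K\delta$, and $K\delta\le\varepsilon$. In particular, the noise variance on $\mathcal A$ is at most $2\bar v+\varepsilon$.

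Take the constant in $n$ large enough. Bernstein's inequality and a union bound over $\mathcal A$ then give $|\hat f-f|\le\varepsilon$ on $\mathcal A$, with probability at least $1-T^{-2}$.

**Step 2: Gaps.** The function $f$ is $S$-Lipschitz, so the best point of the net has gap at most $1/T$. This point is never eliminated. At the start of the phase with parameter $\varepsilon$, all active gaps are thus at most $8\varepsilon+1/T$, which is at most $10\varepsilon$ if the phase is run. By (4), $\bar v\lesssim\sigma^2+(1+\nu)\varepsilon$.

**Step 3: Summing.** There are $O(\iota)$ phases, each with $O(K^2\iota)$ non-empty groups. Step 1 of a phase incurs regret

$$\lesssim\varepsilon\cdot K^2d\iota\cdot d^2\beta/\omega\lesssim D^{9/2}\iota^2 .$$

Step 3 incurs regret at most

$$10\varepsilon\min\{T,2n\}\lesssim\min\{\varepsilon T,\ Dd\iota\sigma^2/\varepsilon\}+Dd\iota(1+\nu)+D^2 .$$

Over dyadic $\varepsilon$, the minima sum to $O(\sigma\sqrt{Dd\iota T})$. After the last phase, the regret per round is $\lesssim K\sqrt D\,\delta+1/T$. Adding the exploration length from Lemma 1 proves the theorem. ∎

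## D Proof of Theorem 2

Fix $\bar\theta\in\Theta$, and set $T=\tau'$ and $\eta=\delta^2/64$. Call $\theta\in\Theta$ *bad* if $\theta\not\approx_\delta\bar\theta$.

**Step 1: Rewarding disagreement.** For $\theta\in\Theta$, consider the instance with $K^2$ outcomes and rows $\theta_k+\bar\theta_l$, of norm at most $2S$. Its outcome is a pair $(y,y')$ of independent draws from $\mu(\theta x)$ and $\mu(\bar\theta x)$. For $k\in[K]$ and $s=\pm1$, use the reward

$$\tfrac12+\tfrac s2\big(\mathbf 1\{y=k\}-\mathbf 1\{y'=k\}\big).$$

Its mean is $\frac12+\frac s2(\mu(\theta x)_k-\mu(\bar\theta x)_k)$. By the definition of $T$, each of these $2K$ reward vectors has an algorithm with worst-case expected regret at most $\delta T/32$.

Let $\theta$ be bad. For some $k$ and $s$, the optimal mean exceeds $\frac12+\frac\delta4$. Run the corresponding algorithm, and let

$$G:=\Big\{\sum_{t\le T}H^2_{x_t}(\theta,\bar\theta)\le\eta\Big\}.$$

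On $G$, every played action has $|\mu(\theta x_t)_k-\mu(\bar\theta x_t)_k|\le2\sqrt\eta=\delta/4$. The regret is then at least $\delta T/8$. Markov's inequality gives $\mathbb P_\theta(G)\le1/4$.

**Step 2: Changing the measure.** Write $h_t:=H^2_{x_t}(\theta,\bar\theta)$. Let $\mathbb P'$ draw $y_t$ from $\theta$ as long as $\sum_{i\le t}h_i\le\eta$, and from $\bar\theta$ afterwards. Then $\mathbb P'(G)=\mathbb P_\theta(G)$.

Let $N:=(d\mathbb P'/d\mathbb P_{\bar\theta})^{1/2}$. Under $\mathbb P_{\bar\theta}$, the variable $N/\prod_t(1-h_t/2)$ is the terminal value of a mean-one martingale, where the product runs over the rounds before the switch. This product is at least $1-\eta/2$, so $\mathbb E_{\bar\theta}N\ge1-\eta/2$.

The squared Hellinger distance between $\mathbb P'$ and $\mathbb P_{\bar\theta}$ is thus at most $\eta$. Their total variation distance is at most $\sqrt\eta\le1/8$. Hence $\mathbb P_{\bar\theta}(G)\le1/2$.

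**Step 3: One list for all bad parameters.** Cover the bad set by at most $(24ST/\eta)^D$ of its own points, to within $\eta/(8T)$ in each row. Run each of the $2K$ algorithms $J:=\lceil D\log_2(24ST/\eta)\rceil+1$ times independently under $\bar\theta$, and concatenate the actions.

By Step 2 and a union bound, some realisation has $\sum H^2>\eta$ at every point of the cover. By Lemma 5, it has $\sum H^2>\eta/2$ at every bad parameter. Repeating it $\lceil4/\eta\rceil$ times gives a certificate of length $2KJT\lceil4/\eta\rceil$. ∎

## E Proof of Theorem 4

### E.1 Upper bounds

We apply Theorem 1 with $\sigma=1/2$ and $\nu=0$. Part (a) follows from Theorem 3(b) with $\delta=1/(4KT)$.

Let $K>d$. Since $\log(K/d)\ge1/(2d)$, we have $S\le2dr$. The term $e^{\mathfrak Cr}$ in (b) then follows from Theorem 3(d), with the same $\delta$.

We next show that $\chi(\delta)\le(KdL)^{\mathfrak C}B/\delta$. Theorem 3(c) gives this with $\Phi(K,d)$ in place of $B$, and $\Phi(K,d)\le\binom Kd$. It remains to treat the case $\Lambda=d\log(1+r/d)$, in which $S\le2d^2e^\Lambda$.

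- If $r\le d$, then $r\le2\Lambda$, and we use the first bound of Theorem 3(d).
- If $r>d$ and $K<2d$, then $\binom Kd\le4^d\le e^{2\Lambda}$, and we use Theorem 3(c).
- If $r>d$ and $K\ge2d$, we use the second bound of Theorem 3(d).

Now take $\delta=\sqrt{B/T}$. If this exceeds $1/(4K)$, use instead $\mathcal R_T\le T\le4K\sqrt{BT}$. This proves (b). Since $\log B\le d\log K$, the upper bounds in (2) and (3) follow.

### E.2 Hiding an outcome

**Lemma 3.** *Let $S\ge2\log K$. Let $P\subset\frac S2\mathbb B$ be a polytope with at most $K-1$ vertices and support function $h$. Let $W$ be a random point of its boundary, and set*

$$p_0:=\sup_{x\in\mathbb S}\mathbb E\min\{1,Ke^{\langle W,x\rangle-h(x)}\}.$$

*Then $\mathcal R_T\ge T/4$ for all $T\le1/(4p_0)$.*

*Proof.* Use the vertices of $P$, repeated if necessary, as the first $K-1$ rows, with reward $0$. Let the last row be $W+(\log K)z$, where $z$ is an outer unit normal at $W$, with reward $1$. All rows have norm at most $S$.

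At the action $z$, outcome $K$ has probability at least $1/2$. At any action $x$, it has probability at most $\min\{1,Ke^{\langle W,x\rangle-h(x)}\}$.

Conditionally on $y\ne K$, the law of the outcome does not depend on $W$. Run the learner on outcomes drawn from this conditional law. The resulting actions are independent of $W$. This run can be coupled with the real one until outcome $K$ first occurs.

That outcome therefore occurs within $T$ rounds with probability at most $Tp_0$. If it never occurs, the learner earns nothing. The regret averaged over $W$ is at least $T/2-T^2p_0\ge T/4$. ∎

### E.3 The cyclic polytope

Let $S\ge K^{2d+4}$. The claim is empty for $K=d+1$, so assume $K\ge d+2$. Let $\lambda:=S/(2K^d)$ and

$$P:=\lambda\operatorname{conv}\{(t,t^2,\dots,t^d):t=1,\dots,K-1\}\subset\tfrac S2\mathbb B .$$

This polytope has $F:=\Phi(K-1,d)\le K^d$ facets, each with $d$ vertices. Let $W$ be the centroid of a uniformly random facet.

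Fix $x\in\mathbb S$. We claim that at most one facet centroid $w$ satisfies $h(x)-\langle w,x\rangle\le\lambda K^{-d-2}$. Otherwise the polynomial $h(x)/\lambda-\sum_ix_it^i$ takes values in $[0,dK^{-d-2}]$ at $d+1$ distinct integers of $[1,K-1]$.

Each Lagrange basis polynomial on these nodes has coefficients of $\ell_1$-norm at most $K^d$. Interpolation gives $\|x\|_1\le d(d+1)/K^2<1$, a contradiction.

Since $\lambda K^{-d-2}\ge K^2/2\ge(d+1)\log K$, we obtain $p_0\le1/F+K^{-d}\le2/F$. The formula for $\Phi$ gives $F\ge\Phi(K,d)/K$. Lemma 3 proves the second claim of (c).

### E.4 The exponent for every $S$

**Lemma 4.** *Split $\mathbb R^d$ into $J$ orthogonal blocks. In block $i$, let $Q_i$ be a polytope with $a\mathbb B\subset Q_i\subset\mathbb B$, where $a>0$, and with support function $h_i$. Let $c_i$ be independent random boundary points of the $Q_i$. Suppose that, for some $\varepsilon\in(0,1)$ and $\pi\le1/2$,*

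$$\mathbb P\big(\langle c_i,z\rangle>(1-\varepsilon)h_i(z)\big)\le\pi\qquad\text{for all }i\text{ and }z .$$

*Then $W:=\frac S{2J}\sum_ic_i$ lies on the boundary of $P:=\frac S2\operatorname{conv}\bigcup_iQ_i$, and*

$$p_0\le Ke^{-\Gamma/4},\qquad\Gamma:=\min\Big\{\frac{\varepsilon Sa}{2\sqrt J},\ J\log\frac1\pi\Big\}.$$

*Proof.* We have $h(x)=\frac S2\max_ih_i(x_i)$, where $x_i$ is the component in block $i$. Choose $z_i$ with $\langle c_i,z_i\rangle=h_i(z_i)=1$. Then $z=\sum_iz_i$ satisfies $\langle W,z\rangle=h(z)$, so $W$ is on the boundary.

For $x\in\mathbb S$, we have $h(x)\ge Sa/(2\sqrt J)$ and

$$h(x)-\langle W,x\rangle=\frac1J\sum_i\Big(h(x)-\frac S2\langle c_i,x_i\rangle\Big).$$

The summands are independent and non-negative. Each is at least $\varepsilon h(x)$ with probability at least $1-\pi$. So $\mathbb Ee^{\langle W,x\rangle-h(x)}\le e^{J\psi(\varepsilon h(x)/J)}$, where $\psi(s):=\log(\pi+(1-\pi)e^{-s})$.

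The function $\psi$ is convex and decreasing, with $\psi(0)=0$ and $\psi(\log\frac1\pi)=\log(\pi(2-\pi))\le\frac14\log\pi$. Hence $\psi(s)\le-\frac14\min\{s,\log\frac1\pi\}$. ∎

We now prove the first claim of (c). Note that $\Lambda\le r\le S$. If $S<2\log K$ or $K=d+1$, then $\Lambda\le2\log K$, and the claim is empty for $\mathfrak c\le1/2$. Otherwise, by Lemmas 3 and 4, it suffices to find blocks with at most $K-1$ vertices in total and $\Gamma\gtrsim\Lambda$.

**Case 1: $d+2\le K\le e^{24}d$.** Let $J:=\min\{K-d-1,d\}$, which is within a universal factor of $K-d$. Use blocks of dimension $\lfloor d/J\rfloor$ or $\lceil d/J\rceil$.

In a block of dimension $n$, take a centred regular simplex with unit vertices $v_0,\dots,v_n$. Its inradius is $1/n$, and its facet centroids are $-v_l/n$. Let $c_i$ be one of these centroids, chosen uniformly. There are $d+J\le K-1$ vertices in total, and we can take $a=J/(2d)$.

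The non-negative numbers $h_i(z)-\langle v_l,z\rangle$ sum to $(n+1)h_i(z)$. If $\langle-v_l/n,z\rangle>h_i(z)/2$, the number with index $l$ exceeds half this sum. This happens for at most one $l$. So we can take $\varepsilon=1/2$ and $\pi=1/(\lfloor d/J\rfloor+1)$, which gives

$$\Gamma\gtrsim\min\{S\sqrt J/d,\ J\log(2d/J)\}.$$

We have $r\le S\sqrt{K-d}/d$ and $\log\binom Kd\le(K-d)\log\frac{eK}{K-d}\lesssim J\log\frac{2d}J$. Hence $\Gamma\gtrsim\Lambda$.

**Case 2: $\ell:=\log(K/d)>24$.** Set

$$b:=\max\Big\{3,\min\Big\{\frac\ell8,\frac13\log\frac rd\Big\}\Big\},\qquad\varepsilon:=e^{-b},\qquad n:=\min\Big\{d,\Big\lfloor\frac\ell{4b}\Big\rfloor\Big\}\ge2 .$$

Use $J=\lfloor d/n\rfloor$ blocks with dimensions in $[n,2n)$. In a block of dimension $n'$, let $Q_i$ be the convex hull of an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^{n'}$ points. We can take $a=1-\varepsilon$. The total number of vertices is at most $\frac d2e^{4bn}\le K/2$.

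Let $c_i$ be the boundary point of $Q_i$ in a uniformly random unit direction $u$. For a unit vector $z$, the event in Lemma 4 implies $\langle u,z\rangle>1-2\varepsilon$.

In dimension $n'$, a spherical cap of acute angular radius $\varphi$ has measure at most $\sin^{n'-1}\varphi$. Since $\varepsilon\le1/16$, the event has probability at most $(4\varepsilon)^{(n-1)/2}\le\varepsilon^{n/8}$. We take $\pi:=\varepsilon^{n/8}\le1/2$.

Now $Jn\ge d/2$ and $S/\sqrt J\ge r/\sqrt{8b}$. Therefore

$$\Gamma\gtrsim\min\{re^{-2b},\ db\}.$$

If $r\le e^9d$, then $b=3$ and $\Gamma\gtrsim r\ge\Lambda$. Otherwise $b=\min\{\ell/8,\frac13\log(r/d)\}$, so $re^{-2b}\ge de^b\ge db$. Since $\log\binom Kd\le d(\ell+1)$, we again get $\Gamma\gtrsim db\gtrsim\Lambda$. This completes the proof of Theorem 4. ∎

## F Auxiliary Results

We use five classical facts.

- **Barycentric spanners** (Awerbuch and Kleinberg, 2008). A compact subset of $\mathbb R^d$ contains at most $d$ points of which every element is a linear combination with coefficients in $[-1,1]$.
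- **G-optimal designs** (Kiefer and Wolfowitz, 1960). For a finite family of vectors $\phi$ in $\mathbb R^D$, there is a distribution $\pi$ on at most $D^2$ of them whose support spans the family, and such that $\phi^\top(\mathbb E_\pi\phi\phi^\top)^\dagger\phi\le D$ for every member.
- **Grünbaum's inequality** (1960). A closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.
- **Upper Bound Theorem** (McMullen, 1970). A $d$-polytope with at most $n$ facets has at most $\Phi(n,d)$ vertices. The convex hull of $n>d$ points of the moment curve is simplicial and has $\Phi(n,d)$ facets.
- **Šidák's inequality** (1967). For a centred Gaussian vector, the probability of an intersection of symmetric slabs is at least the product of their probabilities.

**Lemma 5.** *Moving each row of $\theta$ by at most $\zeta\le1$ changes each $\log\mu(\theta x)_k$ by at most $2\zeta$, and each $H_x^2(\theta,\theta')$ by at most $4\zeta$.*

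*Proof.* Each logit and the log-normaliser move by at most $\zeta$. Each $\sqrt{\mu_k}$ is thus multiplied by a factor in $[e^{-\zeta},e^\zeta]$. Conclude with $H^2(p,q)=2-2\sum_k\sqrt{p_kq_k}$. ∎

The next lemma is a standard likelihood bound (see Zhang, 2006).

**Lemma 6.** *For a fixed batch of at most $T$ actions, with probability at least $1-T^{-2}$,*

$$\sum_iH^2_{x_i}(\theta,\theta_*)\le\mathcal L(\theta)-\mathcal L(\theta_*)+\beta\qquad\text{for all }\theta\in\Theta .$$

*Proof.* The square root of the likelihood ratio of one observation has mean $1-H^2/2\le e^{-H^2/2}$. For fixed $\theta$, the variable $\exp\frac12\big(\sum_iH_{x_i}^2-\mathcal L(\theta)+\mathcal L(\theta_*)\big)$ therefore has mean at most $1$. Apply Markov's inequality on a net of $\Theta$ with precision $1/T$ in each row and at most $(3ST)^D$ points. By Lemma 5, passing to all of $\Theta$ costs at most $6$. ∎

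**Lemma 7.** *Let $p,q$ be positive probability vectors and $H=H(p,q)$.*

*(i) If $q_a,q_k\ge H^2/\gamma^2$ with $0<\gamma\le1/2$, then $|\log(p_a/p_k)-\log(q_a/q_k)|\le8\gamma$.*

*(ii) If $R\ge0$, $q_a\ge1/K$, $\log(q_a/q_k)\ge R+1$ and $H^2\le e^{-R}/(36K)$, then $\log(p_a/p_k)\ge R$.*

*Proof.* For (i), each $l\in\{a,k\}$ has $|\sqrt{p_l/q_l}-1|\le\gamma$, so $|\log(p_l/q_l)|\le4\gamma$. For (ii), we have $\sqrt{p_a}\ge\frac56\sqrt{q_a}$ and $\sqrt{p_k}\le(e^{-1/2}+\frac16)e^{-R/2}\sqrt{q_a}$, where $e^{-1/2}+\frac16<\frac56$. ∎

The following bound is known. It is due to Carl and Pajor (1988) and Gluskin (1989) for $K\ge2d$, and to Tikhomirov (2015) for smaller $K$. We give a short proof using the edge walk of Lovett and Meka (2015).

**Lemma 8.** *If the convex hull of $K>d$ points $v_k\in\mathbb B$ contains $t\mathbb B$, then $t\lesssim\min\{1,\sqrt{\log(K/d)/d}\}$.*

*Proof.* Clearly $t\le1$, and we may assume $t>0$. Start a Brownian motion $X$ at the origin. Whenever a constraint $\langle v_k,X\rangle\le1$ becomes tight, restrict all later increments to $v_k^\perp$. The constraints then hold at all times, so $|X|\le1/t$.

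Each $\langle v_k,X_s\rangle$ is a continuous martingale with quadratic variation at most $s$. By a time change and the reflection principle, it reaches $1$ before time $\alpha^{-2}$ with probability at most $\mathbb P(|N|\ge\alpha)$, where $N$ is standard normal. The dimension in which $X$ moves is at least $d$ minus the number of tight constraints. Hence

$$t^{-2}\ge\mathbb E|X_{\alpha^{-2}}|^2\ge\alpha^{-2}\big(d-K\,\mathbb P(|N|\ge\alpha)\big).$$

If $K>3d/2$, take $\alpha^2=2\log(2K/d)$ and use $\mathbb P(|N|\ge\alpha)\le e^{-\alpha^2/2}$. This gives $t^2\le4\log(2K/d)/d$.

Otherwise take $\alpha=3(K-d)/K\le1$ and use $\mathbb P(|N|<\alpha)\ge2\alpha/3$. This gives $t^2\le9(K-d)/K^2\le9\log(K/d)/d$. ∎

**Lemma 9.** *Let $K\ge2d$ and $\bar\theta\in\Theta$. There is a set $U\subset\mathbb S$ with $|U|\le(\mathfrak C+\mathfrak Cr/d)^d$ such that every $x\in\mathbb S$ has some $u\in U$ with $\max_k|\langle\bar\theta_k,x-u\rangle|\le d$.*

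*Proof.* Write $\|x\|_{\bar\theta}:=\max_k|\langle\bar\theta_k,x\rangle|$ and $r_1:=S\sqrt{2\log(2K/d)/d}$. Let $G\sim\mathcal N(0,I_d/d)$. Šidák's inequality gives

$$\mathbb P(\|G\|_{\bar\theta}\le r_1)\ge\big(1-\tfrac d{2K}\big)^K\ge e^{-d}.$$

Also $\mathbb P(|G|>3)\le e^{-2d}$. So $Z:=\{x:|x|\le3,\ \|x\|_{\bar\theta}\le r_1\}$ has Gaussian measure at least $e^{-2d}$. The density of $G$ is at most $(d/2\pi)^{d/2}$, and $\mathrm{vol}(\mathbb B)\le(2\pi e/d)^{d/2}$. Thus $\mathrm{vol}(Z)\ge e^{-3d}\mathrm{vol}(\mathbb B)$.

On $Z$ we have $\|x\|_{\bar\theta}\le r_2:=\min\{r_1,3S\}\lesssim r$. Let $U$ be a maximal subset of $\mathbb S$ with pairwise $\|\cdot\|_{\bar\theta}$-distances larger than $d$, and let $s:=\min\{1,d/(2r_2)\}$. The sets $u+sZ$, for $u\in U$, are disjoint and lie in $4\mathbb B$. Comparing volumes gives $|U|\le(4e^3/s)^d$, and maximality gives the covering property. ∎
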